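# On Layered Lower Bounds in Combined Phase 1-Phase 2 Projective Methods for Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Todd and Wang proved that, on a feasible linear program, Fraley's lower bound update is at least as strong as those of de Ghellinck and Vial and of Anstreicher and Todd. We give a parameter-free update that is at least as strong as all three, whether or not the problem is feasible. With $m$ constraints and $n$ variables it takes $O(m^2n+n\log n)$ arithmetic operations. No deterministic rule that sees the constraints through fewer than $m$ projections can always match it.

The earlier updates can fail at every iterate when the optimal set is unbounded. The new bound equals the optimal value after $O(nL)$ iterations on integer data of length $L$, assuming only that the dual is feasible. This holds for the search directions of de Ghellinck and Vial and of Todd, with explicit damped steps, and no initial bound is needed.

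## 1. Introduction

A primal projective method in the style of Karmarkar [7] steers toward a lower bound on the optimal value, so it must improve that bound as it goes. Todd and Burrell [16] showed how to do this at feasible iterates. The combined phase 1-phase 2 methods of de Ghellinck and Vial [6], Anstreicher [1] and Todd [15] do it at infeasible iterates. They need neither a large artificial cost nor a combined primal-dual problem.

Todd and Wang [17] compared three updates for these methods: $z_{GV}$ of de Ghellinck and Vial, $z_{AT}$ of Anstreicher and Todd, and $z_F$ of Fraley [5]. Their Theorem 3.1 states that $z_{GV}\le z_{AT}\le z_F$ on feasible problems, and that both inequalities can be strict. On infeasible problems the first can fail. These updates, like the related one of Todd [13], search a family of dual solutions built from at most three projections.

The analysis in [17] assumes a bounded optimal set. A variable that is unbounded on the optimal set has zero dual slack in every dual feasible solution, and a low-dimensional family can then miss the dual feasible region altogether. This observation is attributed in [17] to Anstreicher. Todd and Wang single out the generation of a first bound, in the presence of null or unbounded variables, as the main difficulty in their experiments.

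We extend their chain of inequalities by a *layered* bound $z_L$ that overcomes this difficulty in exact arithmetic. Section 2 puts the search directions in a common form. Section 3 defines $z_L$ and shows that it dominates the three earlier bounds. It also shows that $z_L$ cannot be matched with fewer than $m$ projections, and gives a problem on which the earlier bounds never move. Section 4 proves that $z_L$ becomes exact in $O(nL)$ damped steps whenever the dual is feasible. The search directions are the existing ones, and no variable is ever removed.

Several ingredients come from earlier work. Setting a guessed set of slacks to zero and projecting is the idea of Ye's finite termination procedure [20], and it is related to facial reduction [3]. Sorting variables into layers is due to Vavasis and Ye [18]. Rounding a feasible solution to a vertex is standard [8]. Lemma 4.2 is a form of the boundedness of scaled projections (Dikin, Stewart [12], Todd [14]), and we prove it by circuit arguments like those of Dadush, Natura and Végh [4]. Lemma 3.3 uses a resisting oracle in the sense of Nemirovsky and Yudin [10].

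Regularity assumptions can also be avoided by treating the primal and dual problems together, as in Anstreicher [2] and Ye, Todd and Mizuno [21]; see also Vial [19]. The method of [21] needs only $O(\sqrt nL)$ iterations, and we claim no improvement in the general complexity of linear programming. Our results concern the bounds available to the primal methods of [17].

## 2. The search directions and step sizes

Consider $\min\{\tilde c^T\tilde x:\tilde A\tilde x=\tilde b,\ \tilde x\ge0\}$, where $\tilde A$ is $m\times n$ and $m,n\geq1$. Put $N=n+1$, $A=[\tilde A,-\tilde b]$ and $c=(\tilde c,0)$, and let $d$ be the last unit vector. The problem becomes

$$\text{(P)}\qquad \min\{c^Tx:\ Ax=0,\ d^Tx=1,\ x\ge0\}.$$

Its optimal value is $z_*$, with $z_*=+\infty$ if it is infeasible. Its dual is $\max\{z: c-zd-A^Ty\ge0\}$.

We describe dual information by triples in the subspace

$$S=\{(s,\nu,\zeta)\in\mathbb R^{N+2}:\ s=\nu c-\zeta d-A^Ty\ \text{ for some } y\}.$$

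A triple in $S$ with $s\ge0$ is a *certificate*. It shows that

$$\nu\,c^Tx\ge\zeta\quad\text{for every feasible } x. \tag{1}$$

Certificates with $\nu=1$ are the dual feasible solutions. One with $\nu=0<\zeta$ proves infeasibility. We call a certificate $(s,1,\zeta)$ *basic* if there is no nonzero $(s',0,\zeta')\in S$ such that $s'$ vanishes wherever $s$ does.

The methods start at $x=e$, the vector of ones. They maintain $x>0$ and $Ax=\theta Ae$ with $0\le\theta\le1$, where initially $\theta=1$. We leave $x$ unnormalized and write

$$\tau=d^Tx,\qquad v=c^Tx/\tau,\qquad X=\operatorname{diag}(x).$$

The approximate solution of (P) is $x/\tau$.

Let $z<+\infty$ be the current lower bound. Put $u=c-zd$ if $z$ is finite, and $u=d$ if $z=-\infty$. The direction $(q,\delta)$ is the projection of $(e,1)$ onto the cone defined by

$$AXq=\delta Ax,\qquad u^TXq\le0,\qquad \delta\le0, \tag{2}$$

and possibly by the monotonicity constraint

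$$(c-vd)^TXq\le0. \tag{3}$$

Either inequality in (2) may be replaced by an equation. Constraint (3) is required if $z=-\infty$, optional if $-\infty<z\le v$, and omitted if $z>v$.

With two equations and without (3), $q$ is de Ghellinck and Vial's direction. With inequalities and (3) we obtain Todd's subproblem, called (DFSP) in [17]. With $\delta=0$ and without (3) we obtain Anstreicher's least-norm subproblem (DFSP‴). Indeed, these subproblems minimize the norm over the cone with the sum of the coordinates fixed, which gives a positive multiple of the projection. Anstreicher's original ball-constrained subproblem is not covered.

**Lemma 2.1.** Let $p=e-q$.

(a) We have $p=Xs$ for some $(s,\nu,\zeta)\in S$ with $\zeta\ge z\nu$ if $z$ is finite, and with $\nu\ge0$ if $z=-\infty$.

(b) If this $\nu$ is nonzero, then $c^TXq=(c^Tx)q_N$, or $z$ is finite and $c^TXq=z\tau q_N$.

(c) We have $AXp=(1-\delta)Ax$ and $p^Tq\ge\delta^2$. Both $(q,\delta)$ and $(p,1-\delta)$ have norm at most $\sqrt{N+1}$.

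*Proof.* The optimality conditions give $p=X(\alpha u+\alpha'(c-vd)-A^Ty)$ with $\alpha'\ge0$, and a nonzero multiplier belongs to a tight constraint. If $z$ is finite, then $\nu=\alpha+\alpha'$ and $\zeta-z\nu=\alpha'(v-z)\ge0$. Otherwise $\nu=\alpha'$. This proves (a) and (b).

The vectors $(q,\delta)$ and $(p,1-\delta)$ are orthogonal and sum to $(e,1)$. Together with (2), this gives (c). □

Let $\mu=\max\{1,\|q\|_\infty,|\delta|\}$. The next iterate is $x_+=X(e+\lambda q)$, with $\theta_+=\theta(1+\lambda\delta)$, where $\lambda$ is any number satisfying

$$\frac1{2\mu^2}\le\lambda\le\frac12,\qquad \lambda q\ge-\frac12e,\qquad\lambda\delta\ge-1. \tag{4}$$

For example, $\lambda=1/(2\mu)$ is always allowed.

## 3. The layered lower bound update

Fix $x>0$ and a valid lower bound $\hat z<+\infty$, possibly $-\infty$. We shall define an updated bound $z_L$ and prove the following.

**Theorem 3.1.** For every problem (P), feasible or not, $\hat z\le z_L\le z_*$. If $\hat z$ is finite, then

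$$z_{GV}\le z_L\qquad\text{and}\qquad z_{AT}\le z_F\le z_L,$$

and the inequalities involving $z_L$ can be strict. The bound $z_L$ can be computed in $O(m^2n+n\log n)$ arithmetic operations.

Moreover, take any valid deterministic rule that accesses $A$ only through fewer than $m$ projections onto the null space of $AX$. Then there is an instance with $n=4m+4$ and $\hat z=-\infty$ on which the rule returns $-\infty$, while $z_L=z_*=0$.

We first recall the earlier bounds from [17, Section 3]. Let $c_p$, $d_p$ and $e_p$ be the projections of $Xc$, $Xd$ and $e$ onto the null space of $AX$. Then $z_F$ is the larger of $\hat z$ and the value of

$$\text{(FD)}\qquad\max\{z:\ c_p-zd_p-\sigma(e-e_p)\ge0\}.$$

Adding the constraint $\sigma\le0$ gives $z_{AT}$, so $z_{AT}\le z_F$.

Let $q(z)$ be the projection of $e$ onto $\{q:AXq=0,\ (c-zd)^TXq=0\}$. If $q(\hat z)\not<e$, then $z_{GV}=\hat z$. Otherwise $z_{GV}$ is the supremum of those $\bar z$ for which $q(z)<e$ throughout $[\hat z,\bar z)$.

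Now sort the components of $x$ in decreasing order, and let $F_k$ contain the first $k$ indices, for $0\le k\le N$. Define

$$V_k=\{(s,\nu,\zeta)\in S:\ s_{F_k}=0\},\qquad R_k=\{Xs:\ (s,0,0)\in V_k\}.$$

Let $\Pi_k$ be the orthogonal projector onto $R_k$, and put

$$T_k=\{(s,\nu,\zeta)\in V_k:\ \Pi_kXs\ \text{is a multiple of}\ \Pi_ke\}.$$

Each $T_k$ has dimension at most three. The triples in $T_0$ are exactly those with

$$Xs=\nu c_p-\zeta d_p-\sigma(e-e_p)\quad\text{for some }\sigma. \tag{5}$$

Thus $T_0$ gives (FD), and $T_k$ gives its analogue when the $k$ largest variables are treated as free. We call a certificate *layered* if it lies in some $T_k$.

The update has three steps.

1. Let $z_1=\sup\{\zeta:(s,1,\zeta)\text{ is a layered certificate}\}$.
2. If $z_1$ is finite, round a maximizer as described below. This gives either a basic certificate of value $z_2\ge z_1$, or a proof of infeasibility, in which case $z_2=+\infty$. If $z_1=\pm\infty$, put $z_2=z_1$.
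3. With $\inf\emptyset=+\infty$, set
$$z_L=\inf\{\omega\in\mathbb R:\ \omega\ge\max\{\hat z,z_2\},\ \ \nu\omega\ge\zeta\text{ for all layered certificates}\}. \tag{6}$$

To round a nonbasic certificate $(s,1,\zeta)$, take a nonzero $(s',0,\zeta')\in S$ with $s'$ vanishing wherever $s$ does. Choose its sign so that $\zeta'\ge0$, and so that $s'$ has a negative entry if $\zeta'=0$. If $s'\ge0$, this triple proves infeasibility. Otherwise move along it until another slack becomes zero, and repeat. Each move lowers the dimension of the space of available triples, so there are at most $m+1$ moves.

In (6), the inequalities with $\nu>0$ follow from $\omega\ge z_2$. The others bound $\omega$ from above or do not involve it. Hence $z_L$ is either $\max\{\hat z,z_2\}$ or $+\infty$. We also have

$$\begin{aligned}&\text{if $z_L$ is finite, no layered certificate has }\zeta>z_L\nu;\\&\text{if $z_L=-\infty$, no layered certificate has }\nu>0.\end{aligned} \tag{7}$$

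By (1), the objective value of every feasible point belongs to the set in (6), so $z_L\le z_*$. By (5), $z_F\le z_L$.

Suppose that $\hat z$ is finite and $z_L<z_{GV}$. Then $q(z_L)<e$, so for some $\nu$,

$$0<e-q(z_L)=(e-e_p)+\nu(c_p-z_Ld_p).$$

This vector stays positive when we subtract $\epsilon d_p$ for small $\epsilon>0$. By (5), we obtain a layered certificate with $\zeta=z_L\nu+\epsilon$, contradicting (7). This proves the inequalities of the theorem.

**Lemma 3.2.** The update takes $O(m^2n+n\log n)$ operations.

*Proof.* Since $\dim S\le m+2$, the chain $V_0\supseteq V_1\supseteq\cdots$ has at most $m+3$ distinct members. Represent $V_k$ by a matrix $Q$ whose columns are an orthonormal basis of $R_k$, together with at most two extra triples whose $(\nu,\zeta)$ parts are independent. For $k=0$ this costs $O(m^2n)$.

Testing whether the next equation $s_j=0$ already holds on $V_k$ costs $O(m)$. Suppose it does not. If row $j$ of $Q$ is nonzero, multiply $Q$ on the right by a Householder reflection that leaves one nonzero entry in this row. Use the corresponding column to clear coordinate $j$ of the extra triples, and discard that column. If row $j$ is zero, eliminate among the extra triples instead. Either operation costs $O(mn)$.

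In scaled coordinates, $T_k$ is spanned by $(\Pi_ke,0,0)$ and by the extra triples with $I-\Pi_k$ applied to their slack parts. These cost $O(mn)$ to form. Steps 1 and 3 need only the suprema of $\zeta$ over the certificates in $T_k$ with $\nu=1$, $0$ and $-1$. These are linear programs in at most three variables, each solvable in $O(n)$ operations [9].

For the rounding, maintain a basis of the available triples by Gaussian elimination. This costs $O(m^2n)$ in all, and each of the at most $m+1$ ratio tests costs $O(n)$. Sorting costs $O(n\log n)$. □

Apart from sorting, this is the cost of $O(m)$ dense projections. We next show that fewer than $m$ do not suffice. A *projection rule* is given $m$, $x$, $c$, $d$ and $\hat z=-\infty$. It may ask for the projections of adaptively chosen vectors onto the null space of $AX$, and it must return a valid lower bound on every problem.

**Lemma 3.3.** Let $n=4m+4$ and $x_1>\dots>x_N>0$. For every deterministic projection rule making fewer than $m$ queries, there is a problem on which it returns $-\infty$ and $z_L=z_*=0$.

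*Proof.* We construct the row space of $AX$. Let $F=\{1,\dots,3m+1\}$, with indicator vector $e_F$. Let $G$ be the space of vectors supported on the other $m+3$ indices in $\{1,\dots,n\}$. Choose $c$ so that $\bar c:=Xc=(1,-1,0,\dots,0)$.

We maintain orthogonal subspaces $K$ and $W$, of dimensions $i$ and $i+2$, which will lie in the row space and the null space respectively. They satisfy:

(i) the sum $C=K+G+\operatorname{span}\{\bar c\}$ is direct;

(ii) some $\bar s\in G$, positive on its $m+3$ coordinates, has $\bar c-\bar s\perp W$.

Initially $K=\{0\}$ and $W=\operatorname{span}\{e_F,d\}$.

Suppose $i\le m-1$ and a query has a nonzero component $w$ orthogonal to $K+W$. The vectors $\bar s$ in (ii) form a relatively open subset of an affine space of dimension at least two. Let $a$ be the component of $\bar c-\bar s$ orthogonal to $K$. By (i), $a$ is a nonzero, injective affine function of $\bar s$. We can therefore choose $\bar s$ so that $a$ and $w$ are independent.

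Put $H=(K+W+\operatorname{span}\{a\})^\perp$. Then $w$ is not orthogonal to $H$, and

$$\dim H=4m+2-2i>m+4+i=\dim C.$$

If $w\notin C$, choose a unit vector $l\in H$ orthogonal to $w$. If $w\in C$, choose a unit vector $l\in H\setminus C$ with $l^Tw\ne0$. In both cases $w-(l^Tw)l\notin C$. Add this vector to $K$, and add $l$ to $W$. Orthogonality, (i) and (ii) are preserved.

The query now lies in $K+W$, as it already did if $w=0$. We answer with its component in $W$. All answers are correct for any row space that contains $K$ and is orthogonal to $W$.

When the rule stops, continue with artificial queries until $i=m-1$. We consider two row spaces of dimension $m$, both consistent with all answers. Both are orthogonal to $d$, so in both problems $d$ is feasible with cost zero.

The first is the space $K$ obtained after one more artificial query with $w\ne0$. Every scaled dual slack is orthogonal to $e_F$, so a nonnegative one vanishes on $F$. This would give $\bar c\in K+G$, contrary to (i). Hence this problem is unbounded, and the rule must return $-\infty$.

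The second is $K+\operatorname{span}\{\bar c-\bar s\}$, with $i=m-1$. Here $(X^{-1}\bar s,1,0)$ is a certificate in $V_{3m+1}$. By (i), $R_{3m+1}=\{0\}$, so $T_{3m+1}=V_{3m+1}$. Thus $z_L=z_*=0$, and the rule again returns $-\infty$. □

Finally, we give a problem on which the earlier updates fail throughout a run:

$$\min\ x_3+x_4-x_5\quad\text{subject to}\quad x_1-2x_2+x_3=0,\quad x_4-x_5=0,\quad x_6=2,\quad x\ge0. \tag{8}$$

Here $z_*=0$ and $Ae=(0,0,-1)$. Every dual feasible slack has $(s_1,\dots,s_5)=(0,0,1,0,0)$.

Let $x>0$ have $Ax$ proportional to $Ae$, as all iterates do. Suppose that a dual feasible solution has $XA^Ty$ in the span of $Xc-c_p$, $Xd-d_p$ and $e-e_p$. This family contains (FD) and the restricted dual of [13]. Then

$$AX^2s=\alpha AX^2c+\alpha'AX^2d+\alpha''Ax$$

for some scalars. The first two rows read $x_3^2=\alpha x_3^2$ and $0=\alpha(x_4^2+x_5^2)$, which are inconsistent. Hence $z_{AT}=z_F=\hat z$. Also, $e-q(z)$ is orthogonal to $X^{-1}(2,1,0,\dots,0)^T$, so $z_{GV}=\hat z$.

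With these updates, a finite initial bound $z_0<0$ never changes. Since $c^Tx=x_3>0$ and $(c-z_0d)^Tx\le1-z_0$, we always have $\tau\le1+1/|z_0|$. De Ghellinck and Vial's direction keeps $\theta=1$, so its iterates do not approach feasibility under any choice of step sizes.

With the layered update, Theorem 4.1 below shows that the bound reaches $0$. At the first iteration where it rises, $z_{GV}=z_{AT}=z_F<z_L$. The proof of Theorem 4.1 does not use this strictness, so Theorem 3.1 is established. □

## 4. Convergence results

An iteration now replaces $z$ by $z_L$, stops if $z=+\infty$, and otherwise takes a step as in Section 2. The initial bound $z_0\le z_*$ is finite or $-\infty$.

An *elementary vector* of a subspace is a nonzero member with minimal support. Let $\kappa$ be the largest absolute ratio of two nonzero entries in an elementary vector of $S$ or of

$$S^\perp=\{(g,-c^Tg,d^Tg):Ag=0\}.$$

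Let $\Gamma$ be the largest of

$$N+1,\qquad\kappa,\qquad|c^Te|,\qquad|z_0|,\qquad 1/(z_*-z_0),$$

where terms that are infinite or undefined are omitted. Then $\Gamma\ge3$. If the data, including $z_0$ when it is finite, are integers of total length $L$, Cramer's rule gives $\ln\Gamma=O(L)$. The algorithm does not use $\Gamma$.

**Theorem 4.1.** Suppose the dual of (P) is feasible. Use the layered update, any directions allowed by (2) and (3), and any steps satisfying (4).

(a) After $O(n\ln\Gamma)$ iterations, $z=z_*$. In particular, if (P) is infeasible the method stops with $z=+\infty$.

(b) If (P) is feasible and $0<\epsilon\le1$, then within $O(n\ln(\Gamma/\epsilon))$ iterations some $\bar x=x/\tau$ satisfies $\|A\bar x\|\le\epsilon\|Ae\|$ and $|c^T\bar x-z_*|\le\epsilon$.

The usual argument shows that $\sum_j\ln x_j$ grows, but here all the growth might come from unbounded variables. We show that the layered update forces growth among the variables that are not yet large.

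We use the fact that every vector $t$ in a subspace is a sum of elementary vectors *conformal* to $t$, meaning that their nonzero entries have the signs of the corresponding entries of $t$ ([11]; see also [4, Lemma 2.1]). For such a decomposition in $S$ or $S^\perp$ and any index set $E$,

$$\Big\|\sum_{g:\ g_E\ne0}g\Big\|_\infty\le\kappa\sum_g\|g_E\|_1=\kappa\|t_E\|_1. \tag{9}$$

If $(0,0,1)\in S$, it is a layered certificate and the first update gives $z=+\infty$. We assume this is not the case. The certificates with $\nu=1$ then form a nonempty pointed polyhedron, whose vertices are the basic certificates.

A basic certificate is elementary, so its nonzero entries have absolute values in $[1/\Gamma,\Gamma]$. Every finite bound $z$ is either $z_0$ or the value of a basic certificate. Hence $|z|\le\Gamma$.

While $z=-\infty$, neither $\tau$ nor $v$ increases. Once $z$ is finite, neither a step nor an update increases $(c-zd)^Tx$, and its first value is at most $2\Gamma$. Therefore

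$$\tau\le1\ \text{ and }\ c^Tx\le\Gamma\quad\text{if }z=-\infty;\qquad c^Tx\le z\tau+2\Gamma\quad\text{if $z$ is finite}. \tag{10}$$

Since $A(x-\theta e)=0$, every triple in $S$ satisfies

$$s^Tx=\nu c^Tx-\zeta\tau+\theta(e^Ts+\zeta-\nu c^Te). \tag{11}$$

For a basic certificate, the last term has absolute value at most $\Gamma^2+\Gamma$.

Fix $\Theta\ge1$, and put

$$Y=\Gamma^6\Theta,\qquad M=\Gamma^4Y.$$

The next two lemmas concern an iteration with $\tau\le\Theta$ and updated bound $z<+\infty$. By (10), and by (11) applied to a basic certificate,

$$|c^Tx|\le\Gamma\Theta+\Gamma^2+\Gamma\le2\Gamma^2\Theta. \tag{12}$$

Let $t=(s,\nu,\zeta)$ be the triple of Lemma 2.1, so that $p=Xs$.

**Lemma 4.2.** We have $|p_j|\le Y/x_j$ for every $j$.

*Proof.* Put $r=Xp$ and $\beta=(1-\delta)\theta\in[0,\Gamma]$. By Lemma 2.1(c), $A(r-\beta e)=0$. Decompose

$$f=\big(r-\beta e,\ -c^T(r-\beta e),\ d^T(r-\beta e)\big)\in S^\perp$$

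conformally. Let $E$ consist of the indices $j\le N$ with $0\le r_j\le\beta$, the index $N+2$, and also $N+1$ if $\nu\ne0$.

Suppose a piece $(g,-c^Tg,d^Tg)$ vanishes on $E$. Each nonzero $g_j$ then has the sign of $r_j-\beta$, which is the sign of $r_j$ and hence of $s_j$. So $s^Tg>0$. But $s^Tg=\nu c^Tg-\zeta d^Tg=0$, a contradiction. Thus every piece meets $E$, and (9) gives $\|r-\beta e\|_\infty\le\Gamma\|f_E\|_1$.

We have $|d^Tr|=\tau|p_N|\le\Gamma\Theta$. If $\nu\ne0$, then Lemma 2.1(b) and (12) give

$$|c^Tr|\le|c^Tx|+|c^TXq|\le2\Gamma^2\Theta+2\Gamma^3\Theta\le3\Gamma^3\Theta.$$

Consequently

$$\|f_E\|_1\le(N+1)\beta+\Gamma\Theta+3\Gamma^3\Theta+\beta|c^Te|\le4\Gamma^3\Theta,$$

and $\|r\|_\infty\le\Gamma+4\Gamma^4\Theta\le Y$. □

Let $F=\{j:x_j\ge M\}$, and let $J$ be its complement. Then $F=F_k$ for $k=|F|$. Also $N\in J$, because $x_N=\tau\le\Theta$.

**Lemma 4.3.** Some $j\in J$ has $q_j>1/2$.

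*Proof.* Suppose instead that $p_j\ge1/2$ for all $j\in J$. Lemma 4.2 then gives

$$x_j\le2Y\quad(j\in J),\qquad |s_j|\le Y/M^2\quad(j\in F). \tag{13}$$

So a wide gap separates the variables in $J$ from those in $F$. We use it to turn $t$ into a layered certificate that violates (7).

Put $\eta=\Gamma^2Y/M^2$. Decompose $t$ conformally and remove the pieces that meet $F$. By (9) and (13), the remainder $t'\in V_k$ satisfies $\|t'-t\|_\infty\le\eta$. It is also conformal to $t$.

If $z$ is finite, let $t''=t'+2\Gamma\eta(-d,0,1)$. This lies in $V_k$, since $N\notin F$. By Lemma 2.1(a),

$$\zeta''-z\nu''\ge-(1+\Gamma)\eta+2\Gamma\eta>0.$$

If $z=-\infty$, take any basic certificate $t^\circ$. By (10) and (11), $(s^\circ)^Tx\le2\Gamma^2$. Hence $s_j^\circ>0$ implies $x_j\le2\Gamma^3<M$, so $t^\circ\in V_k$. Let $t''=t'+\eta t^\circ$. By Lemma 2.1(a) and conformality, $\nu'\ge0$, so $\nu''>0$.

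In both cases $\|s''-s\|_\infty\le3\Gamma\eta$. Define $h$ by $h_J=(p-Xs'')_J$ and $h_F=0$. By (13),

$$\|h\|\le\sqrt N\cdot2Y\cdot3\Gamma\eta\le6\Gamma^{-4}<1/2.$$

Define $\tilde s$ by $X\tilde s=Xs''+\Pi_kh$. Then $(\tilde s,\nu'',\zeta'')\in V_k$. On $J$ we have $X\tilde s=p-(I-\Pi_k)h>0$, and on $F$ it is zero. So this triple is a certificate.

Vectors in $R_k$ vanish on $F$ and lie in the row space of $AX$. Using these two facts and Lemma 2.1(c),

$$\Pi_kX\tilde s=\Pi_k(Xs''+h)=\Pi_kp=(1-\delta)\Pi_ke.$$

The certificate therefore lies in $T_k$, contradicting (7). □

**Lemma 4.4.** If each of the first $\ell$ iterations begins with $\tau\le\Theta$ and takes a step, then $\ell\le40N\ln(\Gamma^{11}\Theta)$.

*Proof.* For $j\in F$, Lemma 4.2 gives $|p_j|\le\Gamma^{-4}$. Hence $q_j>0$, and $j$ remains in $F$. Also $p_jq_j\le p_j$, so $p_F^Tq_F\le\Gamma^{-3}<1/16$.

Let $a=\max\{\|q_J\|_\infty,|\delta|\}$. Lemma 4.3 gives $a>1/2$. Since $\mu\le\max\{a,1+\Gamma^{-4}\}$, it follows that $\mu^2\le5a^2$.

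We use $\ln(1+\xi)\ge\xi-\xi^2$ for $\xi\ge-1/2$, together with (4) and Lemma 2.1(c):

$$\begin{aligned}\sum_{j\in J}\ln(1+\lambda q_j)&\ge\lambda\Big(p_J^Tq_J+\tfrac12\|q_J\|^2\Big)\\&\ge\lambda\Big(\delta^2-\tfrac1{16}+\tfrac12\|q_J\|^2\Big)\ge\frac{\lambda a^2}4\ge\frac1{40}.\end{aligned}$$

Let $\Phi=\sum_j\ln x_j$, except that each term is frozen when its index enters $F$. Initially $\Phi=0$, and each step raises it by at least $1/40$. A step multiplies a variable by at most $\Gamma$, so every term is at most $\ln(\Gamma M)=\ln(\Gamma^{11}\Theta)$. □

*Proof of Theorem 4.1.* Suppose first that (P) is infeasible. Farkas' lemma and conformal decomposition give an elementary certificate $(s,0,1)$. By (11), $\tau\le e^Ts+1\le\Gamma^2$ at every iterate. Lemma 4.4 with $\Theta=\Gamma^2$ shows that the method stops within $O(n\ln\Gamma)$ iterations.

Now suppose that $z_*$ is finite, and let $t^*$ be an optimal basic certificate. By Lemma 4.4, for any $\Theta\ge1$ an iterate with $\tau>\Theta$ occurs within $O(n\ln(\Gamma\Theta))$ iterations. At that point $z$ is finite, by (10). Combining (10) with (11) for $t^*$ gives

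$$z_*-\frac{\Gamma^2+\Gamma}{\tau}\le c^T\bar x\le z+\frac{2\Gamma}\tau. \tag{14}$$

Also $\|A\bar x\|\le\|Ae\|/\tau$. Since $z\le z_*$, taking $\Theta=2\Gamma^2/\epsilon$ proves (b).

For (a), take $\Theta=2\Gamma^4$. Then (14) gives $z_*-z<\Gamma^{-2}$. Suppose that $z<z_*$. The definition of $\Gamma$ rules out $z=z_0$, so $z$ is the value of a basic certificate $(s,1,z)$.

A conformal decomposition of $t^*-(s,1,z)$ contains an elementary vector $(g,0,\gamma)$ with $\gamma>0$ and $s+g\ge0$. Move from $(s,1,z)$ along this vector as far as the slacks remain nonnegative. The move is finite because $z_*$ is finite, and it reduces some positive slack $s_j\ge1/\Gamma$ to zero. It therefore raises the value by

$$s_j\gamma/|g_j|\ge\Gamma^{-2},$$

a contradiction. Hence $z=z_*$. □

The proof uses only the validity of the bounds, property (7) and the rounding. It therefore remains valid if the spaces $T_k$ are enlarged within $S$, for instance to include the restricted dual of [13]. It does not cover exact line searches that violate (4). We have not tested the update in floating-point arithmetic.

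## References

1. K.M. Anstreicher, "A combined phase I-phase II projective algorithm for linear programming," Mathematical Programming 43 (1989) 209-223.
2. K.M. Anstreicher, "On interior algorithms for linear programming with no regularity assumptions," Operations Research Letters 11 (1992) 209-212.
3. J.M. Borwein and H. Wolkowicz, "Facial reduction for a cone-convex programming problem," Journal of the Australian Mathematical Society, Series A 30 (1981) 369-380.
4. D. Dadush, B. Natura and L.A. Végh, "Revisiting Tardos's framework for linear programming: faster exact solutions using approximate solvers," arXiv:2009.04942, 2020.
5. C. Fraley, "Linear updates for a single-phase projective method," Operations Research Letters 9 (1990) 169-174.
6. G. de Ghellinck and J.-P. Vial, "A polynomial Newton method for linear programming," Algorithmica 1 (1986) 425-453.
7. N. Karmarkar, "A new polynomial time algorithm for linear programming," Combinatorica 4 (1984) 373-395.
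8. K.O. Kortanek and J. Zhu, "New purification algorithms for linear programming," Naval Research Logistics 35 (1988) 571-583.
9. N. Megiddo, "Linear programming in linear time when the dimension is fixed," Journal of the ACM 31 (1984) 114-127.
10. A.S. Nemirovsky and D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.
11. R.T. Rockafellar, "The elementary vectors of a subspace of $R^N$," in: Combinatorial Mathematics and Its Applications, University of North Carolina Press, 1969, pp. 104-127.
12. G.W. Stewart, "On scaled projections and pseudoinverses," Linear Algebra and Its Applications 112 (1989) 189-193.
13. M.J. Todd, "Improved bounds and containing ellipsoids in Karmarkar's linear programming algorithm," Mathematics of Operations Research 13 (1988) 650-659.
14. M.J. Todd, "A Dantzig-Wolfe-like variant of Karmarkar's interior-point linear programming algorithm," Operations Research 38 (1990) 1006-1018.
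15. M.J. Todd, "On Anstreicher's combined phase I-phase II projective algorithm for linear programming," Mathematical Programming 55 (1992) 1-15.
16. M.J. Todd and B.P. Burrell, "An extension of Karmarkar's algorithm for linear programming using dual variables," Algorithmica 1 (1986) 409-424.
17. M.J. Todd and Y. Wang, "On combined phase 1-phase 2 projective methods for linear programming," Technical Report No. 877, School of Operations Research and Industrial Engineering, Cornell University, 1989, revised 1990.
18. S.A. Vavasis and Y. Ye, "A primal-dual interior point method whose running time depends only on the constraint matrix," Mathematical Programming 74 (1996) 79-120.
19. J.-P. Vial, "A projective algorithm for linear programming with no regularity condition," Operations Research Letters 12 (1992) 1-2.
20. Y. Ye, "On the finite convergence of interior-point algorithms for linear programming," Mathematical Programming 57 (1992) 325-335.
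21. Y. Ye, M.J. Todd and S. Mizuno, "An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm," Mathematics of Operations Research 19 (1994) 53-67.
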